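\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SIM}{SIM}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfend}{\hfill$\Box$\medskip}

\begin{document}
\title{\Large\bf Sharp Stability of Low Rank Representation\\
for Subspace Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much noise can change the solution of low rank
representation (LRR). Wei and Lin proved that on clean data the only
solution is the shape interaction matrix (SIM) and the optimal value is the
rank. We extend their theorem to the standard noisy LRR model, for arbitrary
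data and arbitrary noise. The only assumption is that the parameter exceeds,
by a fixed factor, the threshold that is already necessary without noise.
Then the optimal value is within $O(\omega)$ of the rank of the clean data,
and every solution is within Frobenius distance
$O(\min\{\omega,\sqrt\omega\})$ of the SIM of the clean data. Here $\omega$
is an explicit function of the noise, with a linear regime, a regime of
exponent $2/3$ and a regime with a logarithmic term. For small noise the
solution is unique and has the correct rank. Explicit examples show that both
rates are optimal in every regime. We also compare the optimal value of LRR
on $n$ samples with that of column sparse robust PCA. In the worst case it is
smaller by a factor $\Theta(n^{1/4})$ or larger by a factor
$\Theta(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}
Motion trajectories, face images and other kinds of data lie close to a union
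of linear subspaces, and subspace segmentation asks which samples belong
together. Two well-known approaches are factorization \cite{CK}, which reads
the answer from the shape interaction matrix (SIM), and low rank
representation (LRR) \cite{LLY}, which solves a convex program.

Wei and Lin \cite[Theorem 3.1]{WL} showed that the two coincide on clean
data: the SIM is the only solution of LRR, and the optimal value is the rank
of the data. Their theorem has been extended to general dictionaries
\cite{LSY,PAMI} and to other unitarily invariant norms \cite{YS}.

However, the model used in practice is the noisy one, which has a (2,1)-norm
error term and takes the noisy data as its own dictionary. Wei and Lin
explained heuristically why it should still behave like a factorization
method. This has been confirmed when the errors are outliers and the remaining
samples are exact \cite{LXY}. For arbitrary errors, the best bound that we
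know on the distance between the solution and the clean SIM is due to Liu et
al.\ \cite{PAMI}, and it does not tend to zero with the noise.

\subsection*{Our Contributions}
We give a stable version of the theorem of Wei and Lin, with optimal rates.
\begin{enumerate}
\item For every data matrix and every noise matrix, we bound the distance from
each LRR solution to the clean SIM, and from the optimal value to the clean
rank. The constants do not depend on the dimensions. We also prove that
uniqueness and the rank of the solution survive small noise
(Theorem~\ref{thm:main}). The theorem of Wei and Lin is the case of zero noise.
\item We show that both bounds are attained up to constant factors, for all
sample numbers $n\ge600$, ranks up to $n/2$ and noise levels up to $n$
(Theorem~\ref{thm:sharp}).
\item Wei and Lin viewed noisy LRR as an approximation of column sparse robust
PCA. We find the worst-case ratio of the two optimal values, in both
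directions, up to constant factors (Theorem~\ref{thm:ratio}).
\end{enumerate}

Section~\ref{sec:review} recalls the models and the earlier results.
Section~\ref{sec:main} proves the stability theorem and
Section~\ref{sec:sharp} its sharpness. Section~\ref{sec:ratio} treats column
sparse robust PCA, and Section~\ref{sec:concl} concludes.

\section{Review of LRR and Its Recovery Guarantees}\label{sec:review}
\subsection{Basic Setting}
We observe a real $m\times n$ matrix $X=D+N$. The clean data $D$ has rank $r$
and the noise $N$ is arbitrary. We write $A'$ for the transpose, $A^\dagger$
for the pseudoinverse, $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular
values, and $\ip AB=\tr(A'B)$. The spectral, Frobenius and nuclear norms are
$\|A\|$, $\|A\|_F$ and $\|A\|_*$. The norm $\|A\|_{2,1}$ is the sum of the
Euclidean norms of the columns.

We use $\|AB\|_*\le\|A\|_F\|B\|_F$ and $\|A\|_F\le\|A\|_*\le\|A\|_{2,1}$
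freely. We also use Weyl's inequalities \cite[Section 3.3]{HJ}: if
$\rank(B)\le k$, then $\sigma_{i+k}(A+B)\le\sigma_i(A)$; and if $A$ is square
with eigenvalues $\mu_i$, then for $z\ge0$
\begin{equation}\label{eq:weyl}
\sum_i|\mu_i|\le\|A\|_*,\qquad
\prod_i(1+z|\mu_i|)\le\prod_i(1+z\sigma_i(A)).
\end{equation}

\subsection{LRR and the Shape Interaction Matrix}
The matrix $\SIM(D)=D^\dagger D$ is the orthogonal projection onto the row
space of $D$. If the columns of $D$ come from independent subspaces, its
entries between different subspaces vanish \cite{CK}. The noiseless and noisy
LRR models \cite{LLY} are
\begin{align}
&\min_Z\ \|Z\|_*,&&\mbox{s.t. }\ D=DZ,\label{eq:clean}\\
&\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1},&&\mbox{s.t. }\ X=XZ+E.\label{eq:lrr}
\end{align}
We denote the optimal value of (\ref{eq:lrr}) by $L(X)$.

\begin{theorem}\label{thm:WL}
(Wei and Lin \cite{WL}) Problem (\ref{eq:clean}) has optimal value $r$, and
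this value is attained only at $Z=\SIM(D)$.
\end{theorem}

\subsection{Guarantees for Noisy Data}
If the (2,1)-norm is replaced by a unitarily invariant loss, the problem can
be solved in the singular basis of $X$ \cite{FVR,YS}. This reduction is not
available for (\ref{eq:lrr}).

For (\ref{eq:lrr}) itself, Liu, Xu and Yan \cite{LXY} proved that the column
space of $Z$ equals the row space of $D$ when $N$ consists of sufficiently few
outlier columns; see also \cite{Det}. They assume incoherence, a conditioning
hypothesis, and that the row space of $X$ contains that of $D$. Their result
allows large outliers but not general dense noise, and it is complementary to
ours. For arbitrary $N$, Liu et al.\ \cite[Section V]{PAMI} give
$\|Z-\SIM(D)\|_F\le\min\{m,n\}+r$.

Noise bounds are known for related convex programs, such as outlier pursuit
\cite{XCS} and the estimator of Zhang and Lerman \cite{ZL}. Those programs
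estimate the column space and do not express the samples by one another.

\section{Relationship between Noisy LRR and the Clean SIM}\label{sec:main}
Let $\lambda_0(D)$ be the largest Euclidean norm of a row of $D^\dagger$. For
$r\ge1$ put
\begin{equation}\label{eq:def}
b=\lambda\sqrt n\,\|N\|_F,\quad s=\lambda\|N\|_{2,1},\quad
\ell=r\log\frac{2n}r,\quad h=\frac{s+\ell}{\log(2+\ell/s)},
\end{equation}
where $h=0$ if $s=0$. Note that $b\le s\sqrt n$. Our measure of the noise is
\[
\omega=\min\left\{b,\ (ns^2)^{1/3},\ r+h\right\}.
\]

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there are $C,c>0$, depending only on $\theta$, with
the following property. Let $X=D+N$ with $\rank(D)=r\ge1$, and let
$\lambda\ge\lambda_0(D)/\theta$. Then every solution $(Z,E)$ of (\ref{eq:lrr})
satisfies
\begin{align}
|L(X)-r|+\lambda\|E\|_{2,1}&\le C\omega,\label{eq:value}\\
\|Z-\SIM(D)\|_F&\le C\min\{\omega,\sqrt\omega\}.\label{eq:dist}
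\end{align}
If $b\le c$, then the solution is unique and $\rank(Z)=r$.
\end{theorem}

For $N=0$ the theorem says that $(\SIM(D),0)$ is the only solution of
(\ref{eq:lrr}) and has value $r$. Since (\ref{eq:clean}) is the restriction of
that problem to $E=0$, Theorem~\ref{thm:WL} follows.

Replacing $(D,N,E)$ by $(\lambda D,\lambda N,\lambda E)$ changes the parameter
to $1$ and divides $\lambda_0$ by $\lambda$. It preserves $Z$, the optimal
value, $b$ and $s$. So {\bf we take $\lambda=1$ in all proofs}. For a solution
$(Z,E)$ we write
\[
P=\SIM(D),\quad Y_0=(D^\dagger)',\quad \Delta=Z-P,\quad d=\|\Delta\|_F,\quad
\tau=\|E\|_{2,1}.
\]
The hypothesis of the theorem says that the columns of $Y_0$ have norm at most
$\theta$. In particular $\|Y_0\|_F\le\sqrt n$. In this section $C$ denotes
constants that depend only on $\theta$ and may change from line to line.

The matrix $Y_0$ is a dual certificate for the clean problem. If we test the
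noisy constraint against it, we get the term $\ip{Y_0}{N\Delta}$, because the
dictionary is noisy. Bounding this term directly loses too much when the noise
is large. We therefore replace the trace by a determinant
(Lemma~\ref{lem:det}).

\subsection{Optimality Conditions}
\begin{lemma}\label{lem:dual}
$L(X)$ is the maximum of $\tr(X'Y)$ over all $Y=[y_1,\dots,y_n]$ with
$\|X'Y\|\le1$ and $\|y_j\|\le1$ for all $j$. Let $Y$ be any maximizer and
$(Z,E)$ any solution. Put $W=X'Y$, $H=(Z'Z)^{1/2}$ and $T=\diag(t_j)$, where
$t_j$ is the norm of the $j$-th column $e_j$ of $E$. Then:
\begin{enumerate}
\item[(a)] $E=YT$, and $\|y_j\|=1$ whenever $t_j>0$;
\item[(b)] $Z=WH$, $W'Z=H$, and $WZ'$ is symmetric;
\item[(c)] $J:=Y'YT$ equals $W'-H$, and its eigenvalues lie in $[0,1]$ and sum
to $\tau$.
\end{enumerate}
\end{lemma}
\pf The objective is the maximum of $\ip GZ+\ip Y{X-XZ}$ over the compact
convex set $\|G\|\le1$, $\|y_j\|\le1$. The minimax theorem gives the formula
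for $L(X)$. For an optimal pair,
$\|Z\|_*+\tau=\ip YX=\ip WZ+\ip YE$. Hence $\ip YE=\tau$, which gives (a), and
$\ip WZ=\|Z\|_*$. If $Z=\sum_i\sigma_iu_iv_i'$ is a skinny SVD, the last
equality forces $Wv_i=u_i$ and $W'u_i=v_i$. This gives (b).

Next, $J=Y'E=W'(I-Z)=W'-H$. The nonzero eigenvalues of $J$ are those of the
positive semidefinite matrix $YTY'$, whose trace is $\tau$. If $Jx=\mu x$ for
a real unit vector $x$, then $\mu=x'W'x-x'Hx\le1$. \pfend

We fix a maximizer $Y$ and put $w=\|W-P\|_F$ and $g=r-\ip PW$. The next lemma
controls $Z$ through the dual solution. Its second part uses a matrix form of
the classical analytic truncation argument for conjugate functions and
triangular truncation (cf.\ \cite{GK}).

\begin{lemma}\label{lem:primal}
We have $d\le4w+\min\{\tau,\sqrt\tau\}$ and $\|Z\|_F^2\le8\|Z\|_*$.
\end{lemma}
\pf By Lemma~\ref{lem:dual}, $\Delta=(WW'-P)-WJ$. The first term equals
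$W(W-P)'+(W-P)P$, so its Frobenius norm is at most $2w$. Since $J-J'=W'-W$,
\[
\|J\|_F^2=\tr(J^2)+\tfrac12\|J-J'\|_F^2\le\min\{\tau^2,\tau\}+2w^2.
\]
This proves the first inequality.

The eigenvalues of $J$ are real, so we may use an orthonormal basis in which
$J$ is upper triangular. Let $B$ be the lower triangular matrix with $B+B'=H$.
Then $\|B\|_F^2\le\frac12\|H\|_F^2=\ip BH$. For all $x$,
\[
\|(2I+B)x\|^2=4\|x\|^2+2x'Hx+\|Bx\|^2.
\]
Hence $\|(2I+B)^{-1}\|\le\frac12$ and $\|B(2I+B)^{-1}\|\le1$. Write
\[
B=2B(2I+B)^{-1}+A,\qquad A=B^2(2I+B)^{-1}.
\]
The matrix $A$ is lower triangular with nonnegative diagonal, so
$\ip AJ=\sum_iA_{ii}J_{ii}\ge0$. As $H=W'-J$, we get
$\ip AH\le\ip A{W'}\le\|A\|_*\le\frac12\|B\|_F^2$. Therefore
\[
\tfrac12\|H\|_F^2=\ip BH\le2\|H\|_*+\tfrac14\|H\|_F^2.
\]
Since $H$ and $Z$ have the same singular values, the second inequality
follows. \pfend

\subsection{Bounds on the Optimal Value}
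Let $P=VV'$, where $V$ has $r$ orthonormal columns, and let $M=V'D^\dagger N$.
Define
\[
\kappa=\min_{\tilde N}\left(\rank(\tilde N)+\sqrt n\,\|N-\tilde N\|_F\right),
\qquad \Lambda=\sum_{i=1}^r\log(1+\sigma_i(M)).
\]

\begin{lemma}\label{lem:noise}
If $\lambda_0(D)\le\theta$, then $\kappa+\Lambda\le C\min\{b,(ns^2)^{1/3}\}$.
\end{lemma}
\pf Clearly $\kappa\le b$ and $\Lambda\le\|M\|_*\le\|Y_0\|_F\|N\|_F\le b$.

Put $a=s\sqrt n$. For an integer $k\ge0$, let $N_k$ keep the $k$ longest
columns of $N$ (all of them if $k\ge n$) and be zero elsewhere. The remaining
column norms are at most $s/(k+1)$ and have sum at most $s$. So
\[
\sqrt n\,\|N-N_k\|_F\le a/\sqrt{k+1}.
\]
Taking $k=\lfloor a^{2/3}\rfloor$ gives $\kappa\le2a^{2/3}$. Moreover,
\[
\sum_{i>k}\sigma_i(M)\le\|V'D^\dagger(N-N_k)\|_*\le a/\sqrt{k+1}.
\]
With $k=\lfloor i/2\rfloor$ this yields $\sigma_i(M)\le a(2/i)^{3/2}$. Hence
\[
\Lambda\le\int_0^\infty\log\left(1+a(2/x)^{3/2}\right)dx
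=2a^{2/3}\int_0^\infty\log(1+u^{-3/2})\,du,
\]
and the last integral is finite. \pfend

\begin{lemma}\label{lem:det}
If $\lambda_0(D)\le\theta$, then
\[
r-L(X)+\frac{1-\theta}2\,\tau\le d\sqrt\Lambda+C\Lambda.
\]
\end{lemma}
\pf Let $K=V'Y_0'EV$, with eigenvalues $\mu_1,\dots,\mu_r$. Its nonzero
eigenvalues are those of $EVV'Y_0'=EY_0'$. The latter is a sum of rank one
matrices of norms at most $\theta t_j$. By (\ref{eq:weyl}),
\begin{equation}\label{eq:eigK}
\sum_i|\mu_i|\le\theta\tau.
\end{equation}

We first bound $\det(I-zK)$ from above for $0\le z\le1$. From
$E=(D+N)(I-Z)$ and $(I-Z)V=-\Delta V$ we get
\[
I-zK=(1-z)I+zV'ZV+zM\Delta V.
\]
Let $S=(I+(MM')^{1/2})^{-1}$. Then $\|S\|\le1$, $\log\det S=-\Lambda$, and
\[
\|SM\|_F^2=\sum_i\left(\frac{\sigma_i(M)}{1+\sigma_i(M)}\right)^2\le\Lambda.
\]
Applying $\log x\le x-1$ to the singular values of $S(I-zK)$ gives
\begin{equation}\label{eq:detup}
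\log|\det(I-zK)|\le\Lambda+\|S(I-zK)\|_*-r
\le\Lambda+z\left(\|Z\|_*-r+d\sqrt\Lambda\right).
\end{equation}

The determinant may vanish for some $z$, so we bound it from below on average.
Let
\[
c_0=\int_0^\infty\max\{0,-u-\log|1-u|\}\,\frac{du}{u^2}.
\]
This is finite: the integrand is bounded near $0$, has a logarithmic
singularity at $1$, and vanishes for $u\ge2$. For complex $\mu\neq0$ and
$0<\varepsilon<1$, the inequality $|1-z\mu|\ge|1-z|\mu||$ gives
\[
\int_\varepsilon^1\log|1-z\mu|\,\frac{dz}{z^2}
\ge|\mu|\int_{\varepsilon|\mu|}^{|\mu|}\log|1-u|\,\frac{du}{u^2}
\ge-|\mu|\left(\log\frac1\varepsilon+c_0\right).
\]
Integrate (\ref{eq:detup}) against $dz/z^2$ over $[\varepsilon,1]$ and use
(\ref{eq:eigK}). We obtain
\[
-\theta\tau\left(\log\frac1\varepsilon+c_0\right)
\le\frac\Lambda\varepsilon
+\left(\|Z\|_*-r+d\sqrt\Lambda\right)\log\frac1\varepsilon.
\]
Choose $\varepsilon$, depending only on $\theta$, such that
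$\theta(1+c_0/\log(1/\varepsilon))\le(1+\theta)/2$. Dividing by
$\log(1/\varepsilon)$ and substituting $\|Z\|_*=L(X)-\tau$ finishes the proof.
\pfend

The last lemma needs no assumption on $\lambda_0(D)$. Its diagonal rescaling
is the change of density familiar from eigenvalue estimates for nuclear and
summing operators \cite{Konig}.

\begin{lemma}\label{lem:log}
If $r\ge1$ and $s>0$, then for every $z>0$
\[
L(X)\le r+\frac{\ell/2+\sqrt2\,zs}{\log(1+z)}.
\]
In particular, $L(X)\le r+2h$.
\end{lemma}
\pf Let $\nu_j$ be the column norms of $N$. Put $p_j=1+n\nu_j/s$ and
$G=\diag(\sqrt{p_j})$, so that $\sum_jp_j=2n$. The matrix
\[
\tilde W=G^{-1}WG=G^{-1}D'YG+(NG^{-1})'(YG)
\]
has the same eigenvalues $\mu_i$ as $W$, and $|\mu_i|\le1$. The first summand
has rank at most $r$. Since $\|NG^{-1}\|_F^2\le s^2/n$ and $\|YG\|_F^2\le2n$,
the second has nuclear norm at most $\sqrt2\,s$. Hence
$\sum_{i>r}\sigma_i(\tilde W)\le\sqrt2\,s$.

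As $\|G^{-1}W\|\le1$, we also have $\sigma_i(\tilde W)\le\sigma_i(G)$. Here
$\sigma_i(G)\ge1$, and $\sum_{i\le r}\log\sigma_i(G)\le\ell/2$ by the
inequality of arithmetic and geometric means. By concavity of the logarithm
and (\ref{eq:weyl}),
\begin{align*}
L(X)\log(1+z)&\le\sum_i|\mu_i|\log(1+z)\le\sum_i\log(1+z|\mu_i|)\\
&\le\sum_i\log(1+z\sigma_i(\tilde W))\le r\log(1+z)+\ell/2+\sqrt2\,zs.
\end{align*}
For the last claim take $z=1+\ell/s$. \pfend

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent{\bf Step 1: noise of any size.} Since $(I-P)D'=0$, we have
$(I-P)W=(I-P)N'Y$. This matrix has spectral norm at most $1$. For every
$\tilde N$, it is the sum of a matrix of rank at most $\rank(\tilde N)$ and a
matrix of nuclear norm at most $\sqrt n\,\|N-\tilde N\|_F$. Hence
\[
\|(I-P)W\|_F^2\le\|(I-P)W\|_*\le\kappa.
\]
We have $g\ge0$ and $L(X)=\tr W=r-g+\tr((I-P)W)$. So
\begin{equation}\label{eq:up}
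L(X)-r\le\kappa,\qquad g\le r-L(X)+\kappa.
\end{equation}
As $\|PW\|_F^2\le r$, we also have
\begin{equation}\label{eq:w}
w^2=\|PW-P\|_F^2+\|(I-P)W\|_F^2\le2g+\|(I-P)N'Y\|_F^2\le2g+\kappa.
\end{equation}
Lemma~\ref{lem:det}, (\ref{eq:up}) and (\ref{eq:w}) show that each of
$|L(X)-r|$, $\tau$ and $w^2$ is at most $C(\kappa+\Lambda+d\sqrt\Lambda)$. By
Lemma~\ref{lem:primal}, so is $d^2$. It follows that
$d^2\le C(\kappa+\Lambda)$, and then by Lemma~\ref{lem:noise}
\begin{equation}\label{eq:global}
|L(X)-r|+\tau+d^2\le C(\kappa+\Lambda)\le C\min\{b,(ns^2)^{1/3}\}.
\end{equation}
This proves the theorem when $N=0$, so assume $N\neq0$.

We have $\tau\le L(X)$, and Lemma~\ref{lem:primal} gives
$d^2\le2\|Z\|_F^2+2r\le16L(X)+2r$. By Lemma~\ref{lem:log}, the left side of
(\ref{eq:global}) is therefore also at most $C(r+h)$. This proves
(\ref{eq:value}) and $d\le C\sqrt\omega$.

\medskip\noindent{\bf Step 2: the linear rate.} To finish the proof of
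(\ref{eq:dist}) we may assume $\omega<1$. Then $\omega=b$, because $r+h\ge1$,
and $ns^2<1$ implies $b\le s\sqrt n\le(ns^2)^{1/3}$. So it suffices to show
\begin{equation}\label{eq:lin}
w+d\le Cb\qquad\mbox{whenever }b\le1.
\end{equation}
By (\ref{eq:global}) we already have $d\le C$ and $\tau\le Cb$. Hence
$d\le4w+Cb$ by Lemma~\ref{lem:primal}.

Let $Q=DD^\dagger=Y_0D'$, $F=QY-Y_0$ and $\hat N=N(I-Z)$. Then
\[
D'F=W-P-N'Y,\qquad F=Y_0D'F,\qquad D\Delta=\hat N-E.
\]
Since $\|N'Y\|_F\le b$ and $\|I-Z\|\le1+d$, we get
\[
\|F\|_F\le\sqrt n\,(w+b),\qquad \|\hat N\|_F\le Cb/\sqrt n.
\]
Also $\ip{W-P}Z=\|Z\|_*-\ip PZ\ge0$. Therefore
\begin{equation}\label{eq:g}
g\le\ip{W-P}\Delta\le\ip F{D\Delta}+bd=\ip F{\hat N}-\ip FE+bd.
\end{equation}

We bound $-\ip FE$ column by column. Denote the columns of $F$, $\hat N$ and
$Y_0$ by $f_j$, $\hat n_j$ and $y_{0j}$, and consider $j$ with $t_j>0$. If
$\|Qy_j\|\ge\theta$, then
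\[
\ip{f_j}{e_j}=t_j\ip{Qy_j-y_{0j}}{Qy_j}\ge0.
\]
If $\|Qy_j\|<\theta$, then $\|y_j\|=1$ and $(I-Q)E=(I-Q)\hat N$ give
\[
t_j\sqrt{1-\theta^2}\le\|(I-Q)e_j\|\le\|\hat n_j\|.
\]
Thus $-\ip FE\le(1-\theta^2)^{-1/2}\|F\|_F\|\hat N\|_F$, and (\ref{eq:g})
yields $g\le Cb(w+b)$. By (\ref{eq:w}), $w^2\le2g+b^2\le Cb(w+b)$. So
$w\le Cb$, and (\ref{eq:lin}) follows.

\medskip\noindent{\bf Step 3: rank and uniqueness.} By (\ref{eq:lin}) we can
choose $c$ such that $b\le c$ implies $d<1$ and $w+b<1-\theta$. From $d<1$ we
get $\rank(Z)\ge r$. By Lemma~\ref{lem:dual}(b), $W$ is isometric on the row
space of $Z$. Since $\sigma_{r+1}(W)\le w<1$, we conclude that $\rank(Z)=r$.

Let $(Z_1,E_1)$ and $(Z_2,E_2)$ be solutions, and apply Lemma~\ref{lem:dual}
to both with the same $Y$. Put $\Theta=T_1-T_2$ and
$\rho=\sum_j|\Theta_{jj}|$. Then $H_2-H_1=Y'Y\Theta$. This matrix is symmetric
and has the same nonzero eigenvalues as $Y\Theta Y'$, so
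\[
\|Z_2-Z_1\|_*\le\|H_2-H_1\|_*=\|Y\Theta Y'\|_*\le\rho.
\]
Let $\Sigma=\diag(\sgn\Theta_{jj})$. We have $Y\Theta=X(Z_2-Z_1)$, and
$\|y_j\|=1$ whenever $\Theta_{jj}\ne0$. Hence
\[
(1-\theta)\rho\le\ip{(Y-Y_0)\Sigma}{Y\Theta}
=\ip{(W-P-N'Y_0)\Sigma}{Z_2-Z_1}\le(w+b)\rho.
\]
This forces $\rho=0$, so the two solutions coincide. \pfend

\subsection*{Understanding the Bound}
The threshold $\lambda_0(D)$ cannot be lowered. Suppose that $N=0$ and that
$(P,0)$ is a solution, with $\lambda$ normalized to $1$. Lemma~\ref{lem:dual}(b)
gives $PW=P$. As $W=D'Y=PW$, we get $D'Y=P$, and so $DD^\dagger Y=Y_0$. Hence
$\lambda_0(D)\le\lambda$. At $\lambda=\lambda_0(D)$ the conclusion can also
fail: for $X=D=[1]$ and $\lambda=1$, every $Z\in[0,1]$ is optimal.

To read the bound in familiar terms, define the coherence $\mu$ by
$\max_jP_{jj}=\mu r/n$. Then $\lambda_0(D)\le\sqrt{\mu r/n}/\sigma_r(D)$.
If $\lambda$ is twice the right side, Theorem~\ref{thm:main} gives, with an
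absolute constant,
\[
\frac{\|Z-\SIM(D)\|_F^2}{\|\SIM(D)\|_F^2}\le C\min\{\eta,r\eta^2\},\qquad
\eta=\sqrt\mu\ \frac{\sigma_1(D)}{\sigma_r(D)}\ \frac{\|N\|_F}{\|D\|_F}.
\]
So for incoherent, well conditioned data, a small relative noise gives a small
relative error, whatever $m$, $n$ and $r$ are. For independent subspaces, the
numerator bounds the sum of the squared entries of $Z$ between different
subspaces.

\section{Sharpness of the Bounds}\label{sec:sharp}
In this section $\lambda=1$, and the number of rows is not prescribed.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_1>0$ with the following property. Let
$\theta\in(0,1)$, $n\ge600$ and $1\le r\le n/2$. Impose one of two noise
budgets:
\begin{enumerate}
\item[(i)] $\sqrt n\,\|N\|_F\le b$ with $0<b\le n$; in this case put
$\bar\omega=b$.
\item[(ii)] $\|N\|_{2,1}\le s$ with $0<s\le n$; in this case put
$\bar\omega=\min\{s\sqrt n,(ns^2)^{1/3},r+h\}$, with $h$ given by
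(\ref{eq:def}).
\end{enumerate}
Then there is $X=D+N$ with $n$ columns, $\rank(D)=r$, $\lambda_0(D)\le\theta$
and $N$ within the budget, such that every solution of (\ref{eq:lrr}) satisfies
\[
L(X)-r\ge c_1\bar\omega,\qquad
\|Z-\SIM(D)\|_F\ge c_1\min\{\bar\omega,\sqrt{\bar\omega}\}.
\]
\end{theorem}

Since $h$ increases with $s$, each budget implies $\omega\le\bar\omega$. So
these bounds match Theorem~\ref{thm:main}.

\medskip
\pf We build $D$ and $N$ as block diagonal matrices. If $X$ is block diagonal
and $(Z,E)$ is feasible, the diagonal blocks of $(Z,E)$ are feasible for the
blocks of $X$. Deleting the other blocks increases neither $\|Z\|_*$ nor
$\|E\|_{2,1}$. Hence the diagonal blocks of a solution are solutions of the
block problems. Consequently the \emph{excess} $L(X)-\rank(D)$ is additive
over blocks, and lower bounds on $d^2$ can be added as well.

A noiseless block $D=[2/\theta]$ and a zero block both have excess $0$. By
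padding with these, it suffices to give an example with $\rank(D)\le r$ and at
most $n/2$ columns. We use three kinds of blocks. Below, $\beta$ is a
sufficiently large number, which in particular ensures $\lambda_0(D)\le\theta$.

\medskip\noindent{\bf Block A.} Let $D=0$ and let $N=\frac2p(1,\dots,1)$ be a
row of length $p$. Then $\|N\|_{2,1}=2$ and $\|N\|_F^2=4/p$. As
$\lambda_0(N)=1/2$, the noiseless case of Theorem~\ref{thm:main} shows that
$Z=\SIM(N)$. So the excess is $1$ and $d=1$.

\medskip\noindent{\bf Block B.} Let $p\ge256$, $0<\alpha\le1$ and
$\nu=\alpha/\sqrt p$. In $\mathbb R^{p+1}$ put
\[
f_0=(1,0,\dots,0)',\quad f_1=\frac{(0,1,\dots,1)'}{\sqrt p},\quad
v=\frac{f_0+f_1}{\sqrt2},\quad u=\frac{f_0-f_1}{\sqrt2}.
\]
Let $D$ have the two rows $\beta v'$ and $0$, and let $N$ have the two rows
$0$ and $\nu f_0'$. Then $\|N\|_F=\|N\|_{2,1}=\nu$ and $P=vv'$. We claim that
\begin{equation}\label{eq:B}
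L(X)-1\ge3\alpha/16,\qquad d\ge\alpha/16.
\end{equation}

Put $\gamma=\alpha/\sqrt8$ and $\xi=(I-\gamma^2f_1f_1')^{1/2}v$. Let $Y_1$
have rows $(\xi+\gamma f_1)'/\beta$ and $-\frac12\sqrt p\,f_1'$. Its columns
have norm at most $1$ for large $\beta$, and
$W_1:=X'Y_1=v\xi'-\gamma uf_1'$. As
$W_1'W_1=\xi\xi'+\gamma^2f_1f_1'\preceq I$, the matrix $Y_1$ is dual feasible.
Hence
\[
L(X)\ge\tr W_1=v'\xi+\frac\gamma{\sqrt2}
\ge1-\frac{\gamma^2}2+\frac\gamma{\sqrt2}\ge1+\frac{3\alpha}{16}.
\]

Now let $W=X'Y$ for a dual maximizer $Y$. The range of $W$ lies in the span of
$u$ and $v$. So $L(X)=v'Wv+u'Wu$, and thus $u'Wu\ge3\alpha/16$. On the other
hand, $u'W(u+v)=\nu Y_{21}\le\nu\le\alpha/16$. Hence $u'Wv\le-\alpha/8$. By
Lemma~\ref{lem:dual}(b), $u'WZ'v=v'WZ'u$, that is,
\[
u'Wv=v'W\Delta'u-u'W\Delta'v.
\]
So $\alpha/8\le2d$, which proves (\ref{eq:B}).

\medskip\noindent{\bf Block C.} Let $k\ge3$ and $q\ge4$ be integers. Take
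groups of columns of sizes $q^{2i}$, $0\le i\le k$. There are at most
$2q^{2k}$ columns in total. Let $f_i$ be the unit vector that equals $q^{-i}$
on group $i$ and vanishes elsewhere. The rows are indexed by $0,\dots,k$. Row
$k$ of $D$ is $\beta\sum_i2^{-i}f_i'$, row $i<k$ of $N$ is $16q^{-i-1}f_i'$,
and all other rows are zero. Then $\rank(D)=1$ and $\|N\|_{2,1}=16k/q$. We
claim that
\begin{equation}\label{eq:C}
L(X)-1\ge(k-1)/2,\qquad d^2\ge(k+1)/64.
\end{equation}

Let row $k$ of $Y_1$ be $\frac4\beta\sum_j2^jf_j'$, and let row $i<k$ be
$-\frac14q^{i+1}\sum_{j>i}2^{j-i}f_j'$. In a column of group $j$, the entry in
row $i<j$ has absolute value $\frac12(2/q)^{j-i-1}$. The squares of these
entries sum to at most $1/3$. So the columns of $Y_1$ have norm at most $1$
for large $\beta$. In $X'Y_1$ the terms with $j>i$ cancel, and
\[
W_1:=X'Y_1=4\sum_{j\le i}2^{j-i}f_if_j'.
\]
Summing over the subdiagonals gives $\|W_1\|\le8$. Also $\tr W_1=4(k+1)$ and
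$\|W_1\|_F\le8\sqrt{k+1}$. Thus $Y_1/8$ is dual feasible and
$L(X)\ge(k+1)/2$. Since $(\SIM(X),0)$ is feasible, $L(X)\le k+1$. So every
solution satisfies
\[
k+1\ge\tau\ge\ip{Y_1}E=\ip{W_1}{I-P-\Delta}\ge4(k+1)-8-8d\sqrt{k+1}.
\]
For $k\ge3$ this gives $8d\sqrt{k+1}\ge k+1$, which proves (\ref{eq:C}).

\medskip\noindent{\bf Budget (i).} If $b\le8$, take one block B with
$p+1=\lfloor n/2\rfloor$ and $\alpha=b/8$. Then
$\sqrt n\,\|N\|_F\le2\alpha\le b$, and (\ref{eq:B}) gives the result. If
$b>8$, take $k=\lfloor b/4\rfloor$ blocks A with
$p=\lfloor n/(2k)\rfloor\ge n/(4k)$. Then $\sqrt n\,\|N\|_F\le4k\le b$, while
the excess and $d^2$ are at least $k\ge b/8$.

\medskip\noindent{\bf Budget (ii).} Put $a=s\sqrt n$. There are three cases.

\emph{Case 1: $h\le72r$.} Then
$\omega_1:=\min\{a,a^{2/3},r\}\ge\bar\omega/73$. Take $k$ blocks B, where
\[
k=\max\{1,\lfloor\omega_1/300\rfloor\},\qquad p+1=\lfloor n/(2k)\rfloor,\qquad
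\alpha=\tfrac12\min\{a,1\}.
\]
We have $\omega_1/600\le k\le r$, $p+1\ge300$ and $p\ge n/(4k)$. If $a\le1$,
then $\omega_1=a$ and $k=1$. If $a>1$, then $k\le\omega_1\le a^{2/3}$. In both
cases $\|N\|_{2,1}\le2\alpha k^{3/2}/\sqrt n\le s$. By (\ref{eq:B}), the excess
is at least $3k\alpha/16$ and $d\ge\sqrt k\,\alpha/16$. These are at least
constant multiples of $\omega_1$ and $\min\{\omega_1,\sqrt{\omega_1}\}$.

In the remaining cases $\bar\omega\le2h$. So it suffices to bound the excess
and $d^2$ from below by a constant multiple of $h$.

\emph{Case 2: $h>72r$ and $s\ge\ell$.} Then $h\le2s/\log2<3s$, so $s>24$. Take
$\lfloor s/2\rfloor$ blocks A with $p=1$. The budget is met, and the excess
and $d^2$ are at least $\lfloor s/2\rfloor\ge h/7$.

\emph{Case 3: $h>72r$ and $s<\ell$.} Put $x=\ell/s>1$ and $y=\log(2n/r)$. Take
$r$ blocks C with
\[
k=\left\lfloor\frac y{12\log(2+x)}\right\rfloor,\qquad q=\lceil16x\rceil.
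\]
Since $72r<h\le2ry/\log(2+x)$, we have $y>36$, $3\le k\le y$ and
$k\ge h/(48r)$. As $q\le17x\le(2+x)^3$, each block has at most
$2e^{y/2}\le e^y/4=n/(2r)$ columns. The total noise is $16rk/q\le ry/x=s$. By
(\ref{eq:C}), the excess and $d^2$ are at least $rk/64\ge h/3072$. \pfend

\section{Relationship between LRR and Column Sparse Robust PCA}\label{sec:ratio}
Wei and Lin \cite{WL} observed that using the corrected data as the dictionary
turns LRR into the nonconvex problem
\[
R(X)=\min_D\ \rank(D)+\lambda\|X-D\|_{2,1},
\]
which they called column sparse robust PCA. They regarded (\ref{eq:lrr}) as an
approximation of it. The next theorem measures this approximation, with no
condition on $\lambda$.

\begin{theorem}\label{thm:ratio}
For every $X$ with $n\ge2$ columns and every $\lambda>0$,
\[
\frac{R(X)}{1+n^{1/4}}\le L(X)\le\frac{3\log n}{\log(1+\log n)}\,R(X).
\]
Both factors are optimal up to absolute constants.
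\end{theorem}
\pf For the upper bound, let $D$ attain $R(X)=r+s$. If $r=0$ or $s=0$, then
$Z=0$ or $Z=\SIM(X)$ shows that $L(X)\le R(X)$. Otherwise apply
Lemma~\ref{lem:log} with $z=\log n$, and use $\ell\le2r\log n$ and
$\log(1+z)\le z$. For large $n$, Theorem~\ref{thm:sharp}(ii) with $r=s=1$
gives a matrix with $R(X)\le2$ and $L(X)$ at least a constant multiple of
$\log n/\log\log n$.

For the lower bound, let $(Z,E)$ solve (\ref{eq:lrr}) and put
$\delta=n^{-1/4}$. Let $D=U_kS_kV_k'$ be the part of the SVD of $X$ that
belongs to the $k$ singular values larger than $\delta$. From
$U_k'EV_k=S_kV_k'(I-Z)V_k$ we get
\[
k=\tr(V_k'ZV_k)+\tr(S_k^{-1}U_k'EV_k)\le\|Z\|_*+\tau/\delta.
\]
Moreover, $X-D=(X-D)Z+(I-U_kU_k')E$ and $\|X-D\|\le\delta$. So
\[
\|X-D\|_{2,1}\le\sqrt n\,\delta\|Z\|_*+\tau.
\]
Adding the two bounds gives $R(X)\le(1+n^{1/4})L(X)$.

To see that this order is attained, let $p=n-1$ and let
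$X=(p^{-1/4},1/p,\dots,1/p)$ be a single row. Then $R(X)=1$. Let $Z$ have
first row $(0,p^{-3/4},\dots,p^{-3/4})$ and all other rows zero. Then
$\|Z\|_*=\|X-XZ\|_{2,1}=p^{-1/4}$, so $L(X)\le2p^{-1/4}$. \pfend

\section{Conclusions}\label{sec:concl}
We have shown that the equivalence of LRR and factorization is stable under
arbitrary noise, although the noise also enters the dictionary. Every solution
stays near the SIM of the clean data and the optimal value stays near its
rank, at rates that are optimal in the worst case. For small noise the
solution is still unique and has the correct rank. Without any condition on
the data or the parameter, LRR can exceed the value of column sparse robust
PCA by at most a factor of order $\log n/\log\log n$, but it can fall below
that value by a factor of order $n^{1/4}$. We have not optimized the dependence
of the constants on $\theta$, and better rates may hold for random noise.

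\end{document}
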